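\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\range}{\operatorname{range}}

\title{A Calculus Proof of the Condition Number Bound for LSRN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the main theorem of Meng, Saunders,
  and Mahoney on the least squares solver \texttt{LSRN}. The theorem bounds the
  extreme singular values of a possibly rank-deficient matrix after
  preconditioning by a random normal projection. Its difficulty lies in the
  Davidson--Szarek inequality for Gaussian matrices, which is normally deduced
  from the comparison theorems of Slepian and Gordon and from concentration of
  measure. We use none of these. Starting from the Jacobian of the singular
  value decomposition, one integration by parts and one integrating factor
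  show that the density of each extreme singular value decays at least at a
  Gaussian rate beyond the spectral edge. The same computation treats both
  tails and recovers every constant. Changing one parameter in it gives a
  smaller failure probability near the edge.
\end{abstract}

\section{Introduction}

Random projection is now a standard way to precondition large least squares
(LS) problems \cite{RT,AMT,MSM}. A small sketch of the matrix is factorized,
and the factors are used to accelerate an iterative method. The cost of such a
solver is governed by the extreme singular values of the preconditioned matrix.
Constants matter here, because a Chebyshev iteration takes bounds on these
singular values as part of its input.

Let $A\in\R^{m\times n}$ have rank $r\ge1$, and let $b\in\R^m$. The task is to
compute the min-length solution $x^*=A^\dagger b$ of
\begin{equation}\label{eq:ls}
  \text{minimize}_{x\in\R^n}\quad \|Ax-b\|_2 .
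\end{equation}
For $m\gg n$, the solver \texttt{LSRN} of Meng, Saunders, and Mahoney
\cite{MSM} builds a right preconditioner $N$ from a Gaussian sketch with $s>n$
rows. Their main result \cite[Theorem~4.4]{MSM} is a pair of explicit tail
bounds for the singular values of $AN$. It shows that $\kappa(AN)$ is unlikely
to be much larger than $(\sqrt s+\sqrt r)/(\sqrt s-\sqrt r)$, whatever $A$ may
be. Their proof reduces this statement to an inequality of Davidson and Szarek
\cite{DS}, which they quote.

In this paper we prove the theorem in full, including that inequality, by
linear algebra and calculus. The idea is that the density of an extreme
singular value is an explicit weight times a value of an averaged
characteristic polynomial. This polynomial satisfies Laguerre's differential
equation up to a boundary term, and the sign of that term is all we need to
know about it.

Section~\ref{sec:prior} reviews the known approaches.
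Section~\ref{sec:precond} contains the linear algebra, and
section~\ref{sec:lsrn} recalls the algorithm and proves the main result,
Theorem~\ref{thm:main}. Section~\ref{sec:sharper} records a refinement.

\section{Bounds on extreme singular values}\label{sec:prior}

We call a matrix \emph{Gaussian} if its entries are independent standard normal
variables, and we list singular values in decreasing order. For a Gaussian
$H\in\R^{s\times r}$ with $s>r$, and for $t>0$, the inequality in question is
\begin{equation}\label{eq:ds}
  \max\bigl\{\Prob(\sigma_1(H)\ge\sqrt s+\sqrt r+t),\
  \Prob(\sigma_r(H)\le\sqrt s-\sqrt r-t)\bigr\}<e^{-t^2/2}.
\end{equation}

\subsection{Comparison methods}

The simplest earlier proof of \eqref{eq:ds} known to us is the standard one
\cite[Theorem~II.13]{DS}; see also \cite{Ver}. It has four ingredients. Let
$a_k$ be the mean length of a Gaussian vector in $\R^k$. Slepian's comparison
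theorem bounds the mean of $\sigma_1(H)$ above by $a_s+a_r$. Gordon's min-max
comparison theorem \cite{Gor} bounds the mean of $\sigma_r(H)$ below by
$a_s-a_r$. A separate estimate gives $a_s-a_r\ge\sqrt s-\sqrt r$. Finally,
Gaussian concentration for Lipschitz functions, with its optimal constant,
turns means into tails. Wu et al.\ \cite[section~4]{Wu} recently wrote this
route out from first principles, with $\sqrt{s-1}$ in place of $\sqrt s$ in the
lower tail. Their account uses Gaussian interpolation, smoothed minima and
maxima over nets, and a semigroup proof of the logarithmic Sobolev inequality.

\subsection{Other methods}

In 1988, Edelman \cite{Ede} estimated the densities of the extreme eigenvalues
of $H^TH$ from the joint eigenvalue density, and Chen and Dongarra \cite{CD}
developed this approach in 2005. These authors bound the integrand pointwise,
which loses the edges $\sqrt s\pm\sqrt r$ when $s$ is a fixed multiple of $r$
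larger than $r$. Integration by parts in integrals of this type is known as
Aomoto's method \cite{Aom}. It yields exact recurrences for extreme eigenvalue
distributions; see Forrester and Kumar \cite{FK} and their references.

In 2010, Ledoux and Rider \cite{LR} used tridiagonal models to obtain tails
with exponent of order $t^{3/2}$ near the edge, with unspecified constants.
Baslingker \cite{Bas} obtains the asymptotically optimal constant for the
largest eigenvalue. Most recently, Webb and Lynch-Davies \cite{WL} treated
sub-Gaussian rows by resolvent barriers. For Gaussian matrices their
computer-assisted constants give the upper threshold in \eqref{eq:ds} and the
lower threshold $\sqrt s-\sqrt r-0.42-1.12\,t$.

\subsection{Relationship with the present proof}

The reduction in section~\ref{sec:precond} is that of \cite{MSM}, shortened
along the lines of the full-rank argument of Rokhlin and Tygert \cite{RT}. Our
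formula for the density is the one Edelman starts from. The identity in
Lemma~\ref{lem:laguerre} is an instance of Aomoto's method; integrated over the
whole orthant, it gives the classical fact that the mean characteristic
polynomial of a Wishart matrix is a Laguerre polynomial.

What we have not seen elsewhere is the use of the sign of the boundary term to
bound the logarithmic derivative of the density, and so to prove
\eqref{eq:ds}. This one computation replaces all four ingredients of the
standard proof. It requires no mean, normalizing constant, or property of
Laguerre polynomials. In exchange it is specific to singular values, whereas
Gordon's theorem applies to arbitrary subsets of the sphere.

\section{Preconditioning from a sketch}\label{sec:precond}

Fix $U\in\R^{m\times r}$ whose columns form an orthonormal basis of
$\range(A)$. The following deterministic lemma gives both the consistency and
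the spectrum of the preconditioned problem.

\begin{lemma}\label{lem:sketch}
  Let $G\in\R^{s\times m}$ be such that $H=GU$ has rank $r$. Let
  $GA=\tilde U\tilde\Sigma\tilde V^T$ be a compact singular value decomposition
  (SVD), and put $N=\tilde V\tilde\Sigma^{-1}$. Then $N$ has $r$ columns, the
  singular values of $AN$ are the reciprocals of those of $H$, and
  $N(AN)^\dagger=A^\dagger$.
\end{lemma}

\begin{proof}
  Since $G$ is injective on $\range(A)$, the matrices $GA$ and $A$ have the
  same null space. Hence $N$ has $r$ columns and $\range(N)=\range(A^T)$. Write
  $AN=UC$ with $C\in\R^{r\times r}$. Then $HC=GAN=\tilde U$, so $C^TH^THC=I$.
  Thus $C$ is invertible and $CC^T=(H^TH)^{-1}$, which gives the singular
  values. Also $\range(AN)=\range(A)$, so for every $b$ the vector
  $N(AN)^\dagger b$ solves \eqref{eq:ls}. It lies in $\range(A^T)$ and is
  therefore the solution of minimum length.
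\end{proof}

\section{Analysis of \texttt{LSRN}}\label{sec:lsrn}

We recall the algorithm, prove \eqref{eq:ds}, and then read off the guarantees
of \cite{MSM}.

\subsection{The algorithm}

Given $\gamma>1$, the over-determined version of \texttt{LSRN} proceeds as
follows.
\begin{enumerate}
\item Draw a Gaussian $G\in\R^{s\times m}$, where $s=\lceil\gamma n\rceil>r$.
\item Form $N$ from the compact SVD of $GA$, as in Lemma~\ref{lem:sketch}.
\item Find $y^*=(AN)^\dagger b$ iteratively, and output $\hat x=Ny^*$.
\end{enumerate}
The under-determined version applies the first two steps to $A^T$ and uses the
transpose of the result as a left preconditioner. Its guarantees follow by
transposing Lemma~\ref{lem:sketch}, so we treat only the version above.

\subsection{The Gaussian tail bounds}\label{sec:tails}

Let $H\in\R^{s\times r}$ be Gaussian and let $d=s-r\ge1$. The unordered
eigenvalues of $H^TH$ have density proportional to $\rho_r$, where
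\begin{equation}\label{eq:wishart}
  \rho_k(\lambda)=\prod_{i=1}^k\lambda_i^{(d-1)/2}e^{-\lambda_i/2}
  \prod_{i<j\le k}|\lambda_i-\lambda_j|,\qquad \lambda\in(0,\infty)^k .
\end{equation}
This classical formula \cite[section~3.2]{Mui} is the change of variables
$H=Q\Sigma W^T$ to the SVD, whose factors are almost surely unique up to signs.
Indeed, by orthogonal invariance the Jacobian can be computed at
$Q=\binom{I}{0}$, $W=I$. There the variation of $H$ has upper block
$\dot\Sigma+K\Sigma-\Sigma K'$ and lower block $B\Sigma$, with $K,K'$
skew-symmetric and $B\in\R^{d\times r}$. Each pair $(K_{ij},K'_{ij})$, $i<j$,
contributes the $2\times2$ determinant $|\sigma_i^2-\sigma_j^2|$, and $B$
contributes $\prod_i\sigma_i^d$. Multiplying by the Gaussian weight
$\prod_i e^{-\sigma_i^2/2}$ and setting $\lambda_i=\sigma_i^2$ gives
\eqref{eq:wishart}.

From now on, upper signs refer to $\sigma_1(H)$ and lower signs to
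$\sigma_r(H)$. Fix $\sigma>0$ and put
\[
  w=\sigma^2,\qquad v=\sigma-d/\sigma,\qquad I_+=(0,w),\qquad I_-=(w,\infty).
\]
If the extreme eigenvalue equals $w$, the other eigenvalues
$\mu_1,\dots,\mu_{r-1}$ lie in $I_\pm$. With $\rho=\rho_{r-1}$, define
polynomials in $z$ by
\[
  P(z)=\prod_{j=1}^{r-1}\bigl(\pm(z-\mu_j)\bigr),\qquad
  Y(z)=\int_{I_\pm^{r-1}}P(z)\,\rho(\mu)\,d\mu ,
\]
with $Y=1$ if $r=1$. Note that $Y>0$ at $w$ and on the opposite interval
$I_\mp$. By \eqref{eq:wishart}, the extreme singular value has density
$f(\sigma)=\mathrm{const}\cdot\sigma^de^{-\sigma^2/2}\,Y(w)$, and
\begin{equation}\label{eq:logder}
  (\log f)'(\sigma)=-v+2\sigma\,\frac{Y'(w)}{Y(w)} .
\end{equation}
Here $Y'$ is the derivative in $z$. The dependence of $I_\pm$ on $w$ adds no
term, because $P(w)$ vanishes when some $\mu_j=w$. (Explicitly, $Y(w)$ is the
integral of $\rho\prod_j\max\{\pm(w-\mu_j),0\}$ over the whole orthant, and
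dominated convergence shows that this has the continuous derivative $Y'(w)$.)

Everything thus depends on the ratio $Y'(w)/Y(w)$. We control it through the
Laguerre operator
\[
  LY=zY''+(d+1-z)Y'+(r-1)Y .
\]

\begin{lemma}\label{lem:laguerre}
  We have $LY\ge0$ on $I_\mp$.
\end{lemma}

\begin{proof}
  Let $P_j=P/(z-\mu_j)$ and $P_{jk}=P_j/(z-\mu_k)$. Then $P'=\sum_jP_j$ and
  $P''=2\sum_{j<k}P_{jk}$, while
  \[
    \sum_j\mu_jP_j=zP'-(r-1)P,\qquad
    \frac{\mu_jP_j-\mu_kP_k}{\mu_j-\mu_k}=zP_{jk}.
  \]
  As $P_j$ does not depend on $\mu_j$, these identities give
  \[
    \sum_j\frac{\partial}{\partial\mu_j}\bigl(2\mu_jP_j\rho\bigr)
    =\rho\sum_jP_j\Bigl(d+1-\mu_j+\sum_{k\ne j}\frac{2\mu_j}{\mu_j-\mu_k}\Bigr)
    =\rho\,LP
  \]
  wherever the $\mu_j$ are distinct. Every term is integrable, since the
  denominators cancel against factors of $\rho$. Integrate over $I_\pm^{r-1}$,
  so that the right side becomes $LY$. In the $j$th term on the left, integrate
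  in $\mu_j$ first. The function $\mu_j\rho$ is continuous and piecewise smooth
  in $\mu_j$, and it vanishes at $0$ and $\infty$. Only the endpoint $w$
  contributes, and it gives $\pm2wP_j\,\rho|_{\mu_j=w}$. This is nonnegative,
  because $\pm P_j=\prod_{k\ne j}|z-\mu_k|$ for $z\in I_\mp$.
\end{proof}

An integrating factor turns this into the bound we need.

\begin{lemma}\label{lem:ratio}
  If $\pm v\ge2\sqrt r$, then $\pm\sigma Y'(w)/Y(w)\le\sqrt r$.
\end{lemma}

\begin{proof}
  Let $c=\pm\sqrt r/\sigma$. Then $c<1$, since $\sigma>v\ge2\sqrt r$ for the
  upper sign. Hence
  \[
    F(z)=z^{d+1}e^{(c-1)z}\bigl(Y'(z)-cY(z)\bigr)
  \]
  vanishes at $0$ and at $\infty$. Differentiation gives
  \[
    F'(z)=z^de^{(c-1)z}\,(LY-qY),\qquad q(z)=c(c-1)z+(d+1)c+r-1 .
  \]
  At $z=w$ we have
  \begin{equation}\label{eq:q}
    q(w)=\bigl(c^2w-c\sigma v+r\bigr)+(c-1)=\bigl(2r-\sqrt r\,|v|\bigr)+(c-1)<0 .
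  \end{equation}
  The slope $c(c-1)$ of $q$ is negative for the upper sign and positive for the
  lower sign, so $q<0$ throughout $I_\mp$. By Lemma~\ref{lem:laguerre}, $F$ is
  increasing on $I_\mp$. Thus $F(w)\le F(\infty)=0$ for the upper sign, and
  $F(w)\ge F(0)=0$ for the lower sign. This is the claim.
\end{proof}

We can now prove the Davidson--Szarek inequality.

\begin{theorem}\label{thm:ds}
  Inequality \eqref{eq:ds} holds for all $s>r\ge1$ and $t>0$.
\end{theorem}

\begin{proof}
  Let $\tau_\pm=\sqrt s\pm\sqrt r$. Since $d=\tau_+\tau_-$, the function
  $v=\sigma-d/\sigma$ equals $\pm2\sqrt r$ at $\sigma=\tau_\pm$, and its
  derivative is at least $1$. So at $\sigma=\tau_\pm\pm u>0$ with $u\ge0$, we
  have $\pm v\ge2\sqrt r+u$. By \eqref{eq:logder} and Lemma~\ref{lem:ratio},
  \begin{equation}\label{eq:decay}
    \frac{d}{du}\log f(\tau_\pm\pm u)\le-|v|+2\sqrt r\le-u .
  \end{equation}
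  Hence $f(\tau_\pm\pm(u+t))\le e^{-t^2/2}f(\tau_\pm\pm u)$ for all $u\ge0$,
  where $f=0$ on $(-\infty,0]$. Integrating over $u\ge0$ gives
  \begin{align*}
    \Prob(\sigma_1(H)\ge\tau_++t)&\le e^{-t^2/2}\,\Prob(\sigma_1(H)\ge\tau_+),\\
    \Prob(\sigma_r(H)\le\tau_--t)&\le e^{-t^2/2}\,\Prob(\sigma_r(H)\le\tau_-).
  \end{align*}
  Both probabilities on the right are less than $1$, because $f>0$ on
  $(0,\infty)$.
\end{proof}

\subsection{Theoretical properties}

The main theorem of \cite{MSM} follows, together with their consistency result
\cite[Theorem~4.1]{MSM}.

\begin{theorem}\label{thm:main}
  In \texttt{LSRN}, $\hat x=A^\dagger b$ almost surely. For every
  $\alpha\in(0,1-\sqrt{r/s})$, each of the events
  \begin{equation}\label{eq:events}
    \sigma_1(AN)\ge\frac1{(1-\alpha)\sqrt s-\sqrt r},\qquad
    \sigma_r(AN)\le\frac1{(1+\alpha)\sqrt s+\sqrt r}
  \end{equation}
  has probability less than $e^{-\alpha^2s/2}$, and
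  \begin{equation}\label{eq:cond}
    \Prob\left(\kappa(AN)\le
    \frac{1+\alpha+\sqrt{r/s}}{1-\alpha-\sqrt{r/s}}\right)
    \ge1-2e^{-\alpha^2s/2}.
  \end{equation}
\end{theorem}

\begin{proof}
  The rows of $H=GU$ are independent centered normal vectors with covariance
  $U^TU=I$. So $H$ is Gaussian, and it has rank $r$ almost surely.
  Lemma~\ref{lem:sketch} gives $\hat x=A^\dagger b$,
  $\sigma_1(AN)=1/\sigma_r(H)$, and $\sigma_r(AN)=1/\sigma_1(H)$.
  Theorem~\ref{thm:ds} with $t=\alpha\sqrt s$ now bounds the probabilities of
  the events \eqref{eq:events}. When neither occurs, $\kappa(AN)$ obeys the
  bound in \eqref{eq:cond}.
\end{proof}

The iteration count \cite[Theorem~4.5]{MSM} is obtained as in that paper. In
exact arithmetic, conjugate gradients on the normal equations of
$\min_y\|ANy-b\|_2$, started at zero, produces iterates $x_k=Ny_k$ with
\[
  \|A(x_k-x^*)\|_2\le2\left(\frac{\kappa(AN)-1}{\kappa(AN)+1}\right)^k\|Ax^*\|_2 ;
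\]
see \cite[section~10.2]{GV}. On the event in \eqref{eq:cond} the fraction is at
most $\alpha+\sqrt{r/s}$. The relative error is then at most $\varepsilon$ as
soon as $k\ge\log(\varepsilon/2)/\log(\alpha+\sqrt{r/s})$.

\section{A sharper bound near the edge}\label{sec:sharper}

This section is not needed for Theorem~\ref{thm:main}. Inequality
\eqref{eq:q} has room to spare, and using it improves the failure probability
for small $\alpha$.

\begin{corollary}
  Each event in \eqref{eq:events} also has probability less than
  $\exp(-\frac43r^{1/4}s^{3/4}\alpha^{3/2})$.
\end{corollary}

\begin{proof}
  In the proof of Lemma~\ref{lem:ratio}, take $c=\pm\theta/\sigma$, where
  $\theta=\frac12(|v|-\sqrt{v^2-4r})\in(0,\sqrt r\,]$. The first bracket in
  \eqref{eq:q} becomes $\theta^2-\theta|v|+r=0$, so the lemma holds with
  $\theta$ in place of $\sqrt r$ in its conclusion. The bound in
  \eqref{eq:decay} becomes
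  $-|v|+2\theta=-\sqrt{v^2-4r}\le-2r^{1/4}\sqrt u$. Integrating as before
  replaces $t^2/2$ by $\frac43r^{1/4}t^{3/2}$. Set $t=\alpha\sqrt s$.
\end{proof}

For example, take $r=1000$, $s=2000$, and $\alpha=0.02$. Then \eqref{eq:cond}
is vacuous, since $2e^{-0.4}>1$, while the corollary shows that the same bound
on $\kappa(AN)$ fails with probability below $0.004$.

\section{Conclusion}

We have proved the conditioning theorem for \texttt{LSRN} for every rank and
with its original constants. The linear algebra reduces to the observation that
$GAN$ has orthonormal columns. The probability reduces to the inequality
$LY\ge0$, which controls both ends of the spectrum and takes the place of
Gaussian comparison and concentration of measure.

\begin{thebibliography}{99}

\bibitem{Aom} K.~Aomoto, \emph{Jacobi polynomials associated with Selberg
  integrals}, SIAM J. Math. Anal., 18 (1987), pp.~545--549.

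\bibitem{AMT} H.~Avron, P.~Maymounkov, and S.~Toledo, \emph{Blendenpik:
  Supercharging LAPACK's least-squares solver}, SIAM J. Sci. Comput., 32
  (2010), pp.~1217--1236.

\bibitem{Bas} J.~Baslingker, \emph{Optimal upper tail estimates for the edge
  eigenvalues of $\beta$-ensembles}, arXiv:2610.11239.

\bibitem{CD} Z.~Chen and J.~J. Dongarra, \emph{Condition numbers of Gaussian
  random matrices}, SIAM J. Matrix Anal. Appl., 27 (2005), pp.~603--620.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory,
  random matrices and Banach spaces}, in Handbook of the Geometry of Banach
  Spaces, Vol.~1, North-Holland, 2001, pp.~317--366.

\bibitem{Ede} A.~Edelman, \emph{Eigenvalues and condition numbers of random
  matrices}, SIAM J. Matrix Anal. Appl., 9 (1988), pp.~543--560.

\bibitem{FK} P.~J. Forrester and S.~Kumar, \emph{Recursion scheme for the
  largest $\beta$-Wishart--Laguerre eigenvalue and Landauer conductance in
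  quantum transport}, arXiv:1906.12074.

\bibitem{GV} G.~H. Golub and C.~F. Van Loan, \emph{Matrix Computations}, 3rd
  ed., Johns Hopkins University Press, 1996.

\bibitem{Gor} Y.~Gordon, \emph{Some inequalities for Gaussian processes and
  applications}, Israel J. Math., 50 (1985), pp.~265--289.

\bibitem{LR} M.~Ledoux and B.~Rider, \emph{Small deviations for beta
  ensembles}, Electron. J. Probab., 15 (2010), pp.~1319--1343.

\bibitem{MSM} X.~Meng, M.~A. Saunders, and M.~W. Mahoney, \emph{LSRN: A
  parallel iterative solver for strongly over- or under-determined systems},
  arXiv:1109.5981; SIAM J. Sci. Comput., 36 (2014), pp.~C95--C118.

\bibitem{Mui} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical
  Theory}, Wiley, 1982.

\bibitem{RT} V.~Rokhlin and M.~Tygert, \emph{A fast randomized algorithm for
  overdetermined linear least-squares regression}, Proc. Natl. Acad. Sci. USA,
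  105 (2008), pp.~13212--13217.

\bibitem{Ver} R.~Vershynin, \emph{Introduction to the non-asymptotic analysis
  of random matrices}, in Compressed Sensing: Theory and Applications,
  Cambridge University Press, 2012, pp.~210--268.

\bibitem{WL} M.~Webb and M.~Lynch-Davies, \emph{Sharp tail bounds for the
  extreme singular values of sub-Gaussian matrices}, arXiv:2612.40048.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and
  Z.~Lin, \emph{Gradient-Hessian query tradeoffs: Matching lower bounds in
  logarithmic dimension}, arXiv:2610.22208.

\end{thebibliography}
\end{document}
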